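# NEWTON MATRICES OF BD-REGULAR COMPOSITIONS OF MAX-TYPE FUNCTIONS: NONSINGULARITY AND CONDITIONING

Claude

*Autonomous unpublished manuscript*

*Abstract.* Gao's Newton method for smooth compositions of max-type functions selects an active gradient in each maximum independently. Its convergence theorem assumes that all matrices so obtained at the solution are nonsingular, and this depends on the formula by which the system is written. We show that a system of this class has a formula satisfying the assumption if and only if it is BD-regular, and that $n+1$ maxima then suffice in $\mathbb R^n$. Ill-conditioning, however, cannot always be removed. For every $n\geqslant2$ and all large $N$ there is a piecewise linear homeomorphism, with at most $N$ pieces and bi-Lipschitz constant at most $9$, for which every formula yields a matrix that is singular or has an inverse of norm at least $cN/\log N$. For such maps of the plane the bound is sharp up to the factor $\log N$.

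*Keywords:* nonsmooth equations, Newton method, max-type function, composite function, BD-regularity, condition number

*MSC 2020:* 65H10, 49J52, 90C30

## 1. Introduction

Let $x^*$ solve the equations $H(x)=0$, where $H\colon\mathbb R^n\to\mathbb R^n$ is locally Lipschitzian and semismooth. Newton methods for this problem have the form

$$x^{k+1}=x^k-W_k^{-1}H(x^k)\tag{1.1}$$

and differ in the set from which $W_k$ is taken. Qi [8] used the B-differential $\partial_BH(x)$, which consists of the limits of the Jacobians $JH(y)$ as $y\to x$ through points of differentiability. Qi and Sun [9] used its convex hull, the Clarke generalized Jacobian. Sun and Han [11] used the b-differential $\partial_bH(x)$, the set of matrices whose $i$-th row lies in $\partial_BH_i(x)$ for each $i$. Each method converges locally and superlinearly if all elements of its set at $x^*$ are nonsingular. The weakest of the three assumptions is the one on $\partial_BH(x^*)$, called *BD-regularity*.

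Gao [3] proposed a choice that can be read directly from a formula for $H$. Suppose that near $x^*$

$$H(x)=G(F(x)),\qquad F=(f_1,\dots,f_m)^T,\qquad f_i(x)=\max_{j\in J_i}f_{ij}(x),\tag{1.2}$$

where the sets $J_i$ are finite and $G$, $f_{ij}$ are continuously differentiable. We call these data a *representation* $R$ of $H$ at $x^*$. With $J_i(x)=\{j\in J_i\mid f_{ij}(x)=f_i(x)\}$, put

$$\partial_*F(x)=\{(\nabla f_{1j_1}(x),\dots,\nabla f_{mj_m}(x))^T\mid j_i\in J_i(x)\},\qquad \mathcal W_R(x)=JG(F(x))\,\partial_*F(x).$$

The elements of $\mathcal W_R(x)$ are the *Newton matrices* of $R$, and $R$ is *regular* if all elements of $\mathcal W_R(x^*)$ are nonsingular. By Theorem 3.1 of [3], for regular $R$ the iteration (1.1) with arbitrary $W_k\in\mathcal W_R(x^k)$ converges locally and Q-superlinearly. The analysis rests on the constant

$$\beta(R)=\max\{\|W^{-1}\|\mid W\in\mathcal W_R(x^*)\},$$

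which is taken to be $\infty$ if $R$ is not regular. For instance, the error tolerated in the approximate Newton method of [3] is inversely proportional to it.

Unlike the three earlier assumptions, regularity is a property of the formula and not of the map. It is therefore natural to ask how much can be gained by writing the same map differently. Put

$$\beta_B=\max\{\|V^{-1}\|\mid V\in\partial_BH(x^*)\},\qquad \beta_*=\inf_R\beta(R),$$

the infimum being over all representations of $H$ at $x^*$, with any number of maxima and pieces. One always has $\beta_B\leqslant\beta_*$. For maps of the form (1.2) we prove the following.

- $\beta_*$ is finite exactly when $\beta_B$ is. In that case a linear combination of $n+1$ max-type functions achieves $\beta(R)\leqslant 2n(n+1)^2N^{n+1}\beta_B$, where $N=\operatorname{card}\partial_BF(x^*)$ for the given representation.
- For every $n\geqslant2$ there are piecewise linear homeomorphisms with at most $N$ pieces, $\beta_B\leqslant9$ and $\beta_*\geqslant cN/\log N$.
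- For piecewise linear maps of the plane with $N$ sectors, $\beta_*\leqslant CN(\log N)\beta_B$. The logarithm can be dropped if the Lipschitz constant times $\beta_B$ is bounded.

It is well known that the chain rule can produce matrices which are not generalized derivatives, see for instance [2]. The earlier work known to us takes the formula as given. It either finds conditions under which the chain rule is exact, such as the kink qualification in [1] and the compatibility condition in [12], or coordinates the choices made in different maxima [5], [6]. Determinant signs of the selection Jacobians of a given abs-normal form are studied in [4]. We know of no earlier result on nonsingularity or conditioning over all representations. Two of our tools are classical: the addition of a large convex function to obtain a difference of maxima [7], and essentially active indices [10].

The rest of this section contains preliminaries. Regular representations are constructed in Section 2, the lower bound is proved in Section 3, and Section 4 treats the plane.

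Norms are Euclidean or spectral, and $\mu(A)$ is the smallest singular value of $A$. For a polytope $P$ we write $h_P(x)=\max_{v\in P}v^Tx$. Polygons are convex and may be segments or points. For $v\in\mathbb R^2$, $v^\perp$ is $v$ rotated counterclockwise by $\pi/2$.

The first lemma is stated in [3].

**Lemma 1.1.** *For every representation $R$ one has $\partial_BH(x^*)\subset\mathcal W_R(x^*)$. This also holds when $H$ takes values in a space of another dimension.*

Proof. Let $H$ be differentiable at a point $y$ near $x^*$. For each $d$ there is $V\in\partial_*F(y)$ with $F'(y;d)=Vd$, and then $JH(y)d=JG(F(y))Vd$. Since $\mathbb R^n$ is not a finite union of proper subspaces, $JH(y)\in\mathcal W_R(y)$. Now let $y\to x^*$ and use $J_i(y)\subset J_i(x^*)$. □

**Lemma 1.2.** *Let $Q$ be a polygon with interior points. Let $g\colon\mathbb R^2\to\mathbb R$ be continuous, with $g(x)=g_q^Tx$ on the normal cone of each vertex $q$ of $Q$. Then for all large $t$,*

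$$g(x)+th_Q(x)=\max_q\,(g_q+tq)^Tx.$$

Proof. Across the normal ray of an edge, the transversal derivative of $th_Q$ increases by $t$ times the length of the edge. For large $t$ this exceeds the jump for $g$ in absolute value. Thus $g+th_Q$ is convex on each line that misses the origin, and by continuity it is convex. A convex piecewise linear function is the maximum of its pieces. □

## 2. Representations with nonsingular Newton matrices

**Example 2.1.** Let $\psi(s)=s+s^2$ and

$$H(x)=\big(\max\{\psi(x_2),\ \psi(x_2)+x_1\},\ \max\{\psi(x_2)+x_1,\ \psi(x_2)+2x_1\}\big)^T.$$

Both elements of $\partial_BH(0)$ have determinant $-1$. From any point with $x_1\ne0$ and $0<|x_2|<\frac12$, one Newton step leads to $(0,\,x_2^2/(1+2x_2))$. There the formula above offers a Newton matrix with two equal rows. So the method can break down from an open set of starting points that accumulates at the solution.

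Writing $H=(\psi(x_2)+f,\ \psi(x_2)+x_1+f)^T$ with the single shared maximum $f=\max\{0,x_1\}$ gives a regular representation. Since $\partial_bH(0)$ has a singular element, this also shows that the inclusion $\partial_bH(x)\subset\mathcal W_R(x)$, stated in [3], can fail when components share a maximum.

Throughout this section a representation (1.2) is fixed. For $\sigma=(j_1,\dots,j_m)$ write $F_\sigma=(f_{1j_1},\dots,f_{mj_m})^T$. Let $E$ be the set of those $\sigma$ for which $x^*$ lies in the closure of the interior of $\{x\mid F_\sigma(x)=F(x)\}$. With $\mathbf 1=(1,\dots,1)^T$, put

$$\varphi=\mathbf 1^TF,\qquad V_\sigma=JF_\sigma(x^*),\qquad A_\sigma=JG(F(x^*))V_\sigma,\qquad q_\sigma=V_\sigma^T\mathbf 1.$$

For $\sigma\in E$, the definition gives $F_\sigma(x^*)=F(x^*)$, $V_\sigma\in\partial_BF(x^*)$ and $A_\sigma\in\partial_BH(x^*)$.

**Lemma 2.1.** *Let $t$ exceed the norm of every column of $JG(F(x^*))$, and let $\|b\|\leqslant1$. Then near $x^*$*

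$$b^TH(x)+t\varphi(x)=\max_{\sigma\in E}\big\{b^TG(F_\sigma(x))+t\mathbf 1^TF_\sigma(x)\big\}.\tag{2.1}$$

*All pieces are active at $x^*$, and their gradients there are $A_\sigma^Tb+tq_\sigma$.*

Proof. The finitely many closed sets $\{F_\sigma=F\}$ cover a neighbourhood of $x^*$. Hence the union of their interiors is dense in it, and the closures of their interiors also cover it. Consequently each $x$ near $x^*$ satisfies $F(x)=F_\sigma(x)$ for some $\sigma\in E$.

The function $y\mapsto b^TG(y)+t\mathbf 1^Ty$ is increasing in each coordinate on a box around $F(x^*)$. For $x$ near $x^*$ and $\sigma\in E$, both $F_\sigma(x)$ and $F(x)$ lie in this box, and $F_\sigma(x)\leqslant F(x)$. This proves (2.1). The last assertion is immediate. □

**Theorem 2.1.** *Let $H$ have the form (1.2), and let $N=\operatorname{card}\partial_BF(x^*)$. The following are equivalent:*

(1) *$H$ is BD-regular at $x^*$;*

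(2) *$H$ has a regular representation at $x^*$;*

(3) *$H$ has a regular representation $R$ of the form $H=\sum_{i=0}^na_iu_i$, with constant vectors $a_i$ and max-type functions $u_i$, such that*

$$\beta(R)\leqslant2n(n+1)^2N^{n+1}\beta_B.$$

Proof. Clearly (3) implies (2), and (2) implies (1) by Lemma 1.1. Assume (1).

For affinely independent points $b_0,\dots,b_n$ of the unit ball, let $a_0,\dots,a_n$ be the gradients of their barycentric coordinate functions. Then

$$\sum_ia_i=0,\qquad\sum_ia_ib_i^T=I.\tag{2.2}$$

Fix $t$ as in Lemma 2.1, and let $u_i=b_i^TH+t\varphi$, written in the form (2.1). By (2.2), $H=\sum a_iu_i$. The Newton matrices of this representation at $x^*$ are

$$W=\sum_ia_ip_i^T,\qquad p_i=A_{\sigma_i}^Tb_i+tq_{\sigma_i},\qquad\sigma_0,\dots,\sigma_n\in E.$$

Since $p_i$ depends on $\sigma_i$ only through $V_{\sigma_i}$, there are at most $N^{n+1}$ tuples $(p_0,\dots,p_n)$ to consider.

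Let $\rho_i$ be the distance from $p_i$ to the affine hull of the other $n$ points, and suppose that all $\rho_i$ are positive. The gradients $\ell_i$ of the barycentric coordinates of $p_0,\dots,p_n$ then satisfy $\sum\ell_i=0$, $\sum\ell_ip_i^T=I$ and $\|\ell_i\|=1/\rho_i$.

Given $x$, choose $y\in\mathbb R^n$ and $s\in\mathbb R$ with $p_i^Tx=b_i^Ty+s$ for all $i$. Multiplying by $a_i$ and summing gives $Wx=y$. Multiplying by $\ell_i$ and summing gives $x=\sum\ell_ib_i^Ty$. Therefore

$$W^{-1}=\sum_i\ell_ib_i^T,\qquad\|W^{-1}\|\leqslant\sum_i\rho_i^{-1}.\tag{2.3}$$

Now choose the $b_i$ independently and uniformly in the unit ball. They are almost surely affinely independent. Fix a tuple and an index $i$, and condition on all $b_l$ with $l\ne i$. The points $p_l$, $l\neq i$, lie in a hyperplane with a unit normal $e$, and

$$e^Tp_i=(A_{\sigma_i}e)^Tb_i+te^Tq_{\sigma_i},\qquad\|A_{\sigma_i}e\|\geqslant1/\beta_B.$$

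So the inequality $\rho_i\leqslant\eta$ confines $b_i$ to a slab of width at most $2\eta\beta_B$. The ball contains the double cone over any central section, so a slab of width $w$ has probability at most $nw/2$. Thus $\Pr(\rho_i\leqslant\eta)\leqslant n\beta_B\eta$.

Take $\eta^{-1}=2n(n+1)N^{n+1}\beta_B$. With probability at least $\frac12$, all $\rho_i$ of all tuples exceed $\eta$. Then (2.3) gives (3). □

The paper [3] also treats the narrower class of systems in which each equation sets one max-type function equal to zero. One additional unknown reduces every BD-regular system (1.2) to a regular system of that class.

**Corollary 2.1.** *Let $H$ of the form (1.2) be BD-regular at the solution $x^*$, and let $u_i$ be as constructed above. For $x$ near $x^*$, the max-type system*

$$u_i(x)-s=0,\qquad i=0,\dots,n,\tag{2.4}$$

*is equivalent to $H(x)=0$, $s=t\varphi(x)$. All its Newton matrices at $(x^*,t\varphi(x^*))$ are nonsingular, and the $x$-parts of its Newton steps are Newton steps for $H=\sum a_iu_i$.*

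Proof. The equivalence follows from the affine independence of the $b_i$. The Newton matrices have the rows $(p_i^T,-1)$, and the $p_i$ are affinely independent. Multiplying the $i$-th Newton equation by $a_i$ and summing eliminates $s$ and its increment, which gives the last assertion. □

**Remark 2.1.** For $n\geqslant2$ the number $n+1$ cannot be lowered. The map

$$H(x)=\big(x_1+\tfrac12|x_1|-\tfrac12|x_2|,\ x_2,\dots,x_n\big)^T$$

is BD-regular at $0$. If it had a representation with $m\leqslant n$, Lemma 1.1 would force $m=n$ and $JG(F(0))$ to be invertible. For each row $b^T$ of the inverse, $b^TH$ would be one of the convex functions $f_i'(0;\cdot)$. But convexity of $b^TH$ along the first two axes forces the first entry of $b$ to vanish, and this cannot hold for all rows of an invertible matrix.

Sharing maxima among the components is essential. The next result describes what can be achieved without it, that is, in the form (3.9) of [3].

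**Proposition 2.1.** *A map of the form (1.2) has a regular representation in which each component is a difference of two max-type functions of its own if and only if all elements of $\partial_bH(x^*)$ are nonsingular.*

Proof. In such a representation the rows of a Newton matrix are chosen independently. Applying Lemma 1.1 to each component gives $\partial_bH(x^*)\subset\mathcal W_R(x^*)$, which proves necessity.

Conversely, write $H_i=(H_i+t\varphi)-t\varphi$ and apply Lemma 2.1 with $b=e_i$ and $b=0$. The Newton matrices have the rows $e_i^TA_{\sigma_i}+t(q_{\sigma_i}-q_{\tau_i})^T$ with $\sigma_i,\tau_i\in E$. Their determinants are finitely many polynomials in $t$. At $t=0$ they are determinants of elements of $\partial_bH(x^*)$, so none vanishes identically. Every large $t$ therefore gives a regular representation. □

These are existence results. The set $E$ may be large and hard to determine, and we do not claim that the rewriting is cheaper than computing an element of $\partial_BH$.

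## 3. A lower bound for all representations

Throughout this section $k$ is a sufficiently large integer. Let $\theta=2\pi/k$ and $r_j=(\cos j\theta,\sin j\theta)^T$, with indices modulo $k$. Let $S_j$ be the sector between $r_j$ and $r_{j+1}$. For $s\in[-7,7]^k$ define

$$H_s(x)=x+s_j\sin\theta\,\min\{\alpha,\gamma\}\,r_j,\qquad x=\alpha r_j+\gamma r_{j+1},\quad\alpha,\gamma\geqslant0.\tag{3.1}$$

On the two halves of $S_j$ this map has the matrices

$$A_j=I+s_jr_j(r_j^\perp)^T\quad(\gamma\leqslant\alpha),\qquad A_j'=I-s_jr_j(r_{j+1}^\perp)^T\quad(\gamma\geqslant\alpha).$$

Their determinants are $1$ and $1+s_j\sin\theta$. For large $k$, the map $H_s$ sends each $S_j$ homeomorphically onto itself, the matrices have norm at most $8$, and their inverses have norm at most $9$. Note also that

$$\|A_j-A_j'\|=|s_j|\,\|r_j+r_{j+1}\|\geqslant|s_j|.\tag{3.2}$$

For $n\geqslant2$, put $\widehat H_s(x,z)=(H_s(x),z)$ on $\mathbb R^2\times\mathbb R^{n-2}$.

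We first reduce an arbitrary representation to a sum of planar support functions, and then to a single polygon.

**Lemma 3.1.** *Let $R$ be any representation of $\widehat H_s$ at $0$. There are finitely many unit vectors $a_i\in\mathbb R^2$ and polygons $P_i$ such that $H_s=\sum a_ih_{P_i}$ and*

$$1/\beta(R)\leqslant\mu\Big(\sum_ia_iv_i^T\Big)\tag{3.3}$$

*for every choice of vertices $v_i$ of $P_i$.*

Proof. Let $\hat a_i$ be the columns of $JG(F(0))$, and let $\widehat P_i=\operatorname{conv}\{\nabla f_{ij}(0)\mid j\in J_i(0)\}$. Taking directional derivatives at $0$ gives $\widehat H_s=\sum\hat a_ih_{\widehat P_i}$.

The face of a polytope $P$ on which $e^Tv$ is maximal has the support function

$$y\mapsto\lim_{\lambda\to\infty}\big[h_P(y+\lambda e)-\lambda h_P(e)\big].$$

For $l\geqslant3$ we have $\widehat H_s(y+\lambda e_l)-\lambda\widehat H_s(e_l)=\widehat H_s(y)$. So the identity for $\widehat H_s$ persists when each $\widehat P_i$ is replaced by its face in the direction $e_n$, then by the face of that in the direction $e_{n-1}$, and so on down to $e_3$. Call the resulting faces $Q_i$. The coordinates $3,\dots,n$ are constant on each of them.

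For vertices $\hat v_i$ of $Q_i$, the matrix $W=\sum\hat a_i\hat v_i^T$ belongs to $\mathcal W_R(0)$. It satisfies $We_l=\sum\hat a_ih_{Q_i}(e_l)=e_l$ for $l\geqslant3$. Hence $W$ is block triangular, and its upper left $2\times2$ block $W_1$ satisfies $\mu(W)\leqslant\mu(W_1)$.

Project $\hat a_i$ and $Q_i$ to the first two coordinates, omit the terms whose vector projects to zero, and rescale the others. This gives the required $a_i$ and $P_i$. □

**Lemma 3.2.** *Suppose that $\sum|s_j|\geqslant k$, and let $R$ be any representation of $\widehat H_s$ at $0$. There are a unit vector $a$, a polygon $P$ of diameter at least $1$, unit vectors $d_j\in\operatorname{int}S_j$, and points $v_j\in P$ with $d_j^Tv_j=h_P(d_j)$, such that*

$$1/\beta(R)\leqslant\mu\big(A_j+a(v_l-v_j)^T\big)+120/k\qquad\text{for all }j,l.$$

Proof. Take $a_i$ and $P_i$ from Lemma 3.1. Across a ray, the gradient of $h_{P_i}$ jumps by a vector whose length is that of the edge of $P_i$ with this outer normal. By (3.2), the perimeters of the $P_i$ therefore add up to at least $k$. Here the perimeter of a segment is twice its length.

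If some $P_i$ has perimeter at least $4$, put $L=\{i\}$ and $a=a_i$. Otherwise divide the unit circle into $\lfloor k/4\rfloor$ equal arcs, each of length at most $30/k$. For one of the arcs, the polygons whose $a_i$ lie in it have total perimeter at least $4$. Select from them a family $L$ of total perimeter between $4$ and $8$, and let $a$ be a point of the arc. In both cases

$$\sum_{i\in L}\|a_i-a\|\operatorname{diam}P_i\leqslant120/k.\tag{3.4}$$

The Minkowski sum $P=\sum_{i\in L}P_i$ has perimeter at least $4$, so its diameter is at least $4/\pi>1$.

Choose $d_j$ in the interior of the half of $S_j$ where $H_s$ has the matrix $A_j$, and not normal to an edge of any $P_i$. Let $v_{ij}$ be the vertex of $P_i$ maximizing $d_j^Tv$, and put $v_j=\sum_{i\in L}v_{ij}$. Differentiation at $d_j$ gives $A_j=\sum_ia_iv_{ij}^T$.

Apply (3.3) with the vertices $v_{il}$ for $i\in L$ and $v_{ij}$ for $i\notin L$. The resulting matrix is $A_j+\sum_{i\in L}a_i(v_{il}-v_{ij})^T$. By (3.4), it is within $120/k$ of $A_j+a(v_l-v_j)^T$. □

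The polygon is chosen after $s$ and may have any number of vertices, so the next estimate must be uniform in $P$. The idea is that a polygon which takes more information to describe also offers proportionally more chances of a nearly singular matrix.

**Lemma 3.3.** *Let $s_1,\dots,s_k$ be independent and uniformly distributed in $[-7,7]$. There is an absolute constant $C$ such that the following holds with probability tending to $1$ as $k\to\infty$. For every unit vector $a$, every polygon $P$ of diameter at least $1$, all unit vectors $d_j\in\operatorname{int}S_j$ and all $v_j\in P$ with $d_j^Tv_j=h_P(d_j)$, there are $j,l$ with*

$$\mu\big(A_j+a(v_l-v_j)^T\big)\leqslant C\,\frac{\log k}{k}.$$

Proof. Put $\varepsilon=2\cdot10^5(\log k)/k$. Let $\eta=1/\operatorname{diam}P\in(0,1]$ and $z_j=\eta(v_j-v_1)$. These points lie in the polygon $\widetilde P=\eta(P-v_1)$, which contains $0$ and has diameter $1$.

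*Step 1. Critical values.* Choose a unit vector $e$ that makes an angle at most $\pi/4$ both with the line of a diameter of $P$ and with the line of $a^\perp$. The width of $\widetilde P$ in the direction $e$ is then at least $2^{-1/2}$, and $|a^Te^\perp|\geqslant2^{-1/2}$.

Let $K^\pm$ be the set of $j$ such that all directions in $S_j$ are within the angle $0.02$ of $\pm e$. Each of these two sets consists of at least $k/200$ consecutive indices, which we order counterclockwise.

Let $j\in K^+$, $l\in K^-$ and $\nu=z_l-z_j$. Since $\|d_j-e\|\leqslant0.02$, the number $e^Tz_j$ is within $0.02$ of the maximum of $e^Tz$ on $\widetilde P$. Likewise $e^Tz_l$ is within $0.02$ of the minimum. As also $\|r_j-e\|\leqslant0.02$, we obtain

$$0.6\leqslant|\nu^Tr_j|\leqslant1,\qquad0.6\leqslant|a^Tr_j^\perp|\leqslant1.\tag{3.5}$$

For real $\xi$,

$$\eta\det\big(I+\xi r_j(r_j^\perp)^T+a(v_l-v_j)^T\big)=\eta+\nu^Ta-\xi\,(\nu^Tr_j)(a^Tr_j^\perp).$$

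This vanishes at

$$\xi_{jl}=\frac{\eta+\nu^Ta}{(\nu^Tr_j)(a^Tr_j^\perp)}\in[-6,6].\tag{3.6}$$

Consequently

$$\mu\big(A_j+a(v_l-v_j)^T\big)\leqslant|s_j-\xi_{jl}|.\tag{3.7}$$

*Step 2. Separation.* Let $l<l'$ both belong to $K^+$ or both to $K^-$, and put $\delta=z_{l'}-z_l$. Since $d_l^T\delta\leqslant0\leqslant d_{l'}^T\delta$, the vector $\delta$ is a nonnegative multiple of $d^\perp$ for a unit vector $d$ on the arc from $d_l$ to $d_{l'}$. With the sign corresponding to $K^\pm$, and for every $j\in K^+$, it follows that

$$\pm\delta^Te^\perp\geqslant0.99\|\delta\|,\qquad|\delta^Tr_j|\leqslant0.04\|\delta\|,\qquad|\delta^Tr_j^\perp|\geqslant0.99\|\delta\|.\tag{3.8}$$

Rewrite (3.6) as

$$\xi_{jl}=\frac{a^Tr_j}{a^Tr_j^\perp}+\frac YX,\qquad X=\nu^Tr_j,\qquad Y=\nu^Tr_j^\perp+\frac{\eta}{a^Tr_j^\perp}.$$

By (3.5), $|Y|\leqslant3$. For $l,l'\in K^-$, let $X',Y'$ be the values belonging to $l'$. By (3.5) and (3.8),

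$$|\xi_{jl'}-\xi_{jl}|=\frac{|X(Y'-Y)-Y(X'-X)|}{|XX'|}\geqslant(0.6\cdot0.99-3\cdot0.04)\|\delta\|\geqslant0.4\|\delta\|.\tag{3.9}$$

Partition $K^\pm$ into *blocks* according to the value of $\lfloor\pm z_j^Te^\perp/\varepsilon\rfloor$. By (3.8), the blocks consist of consecutive indices, and the points $z_j$ of one block are within $2\varepsilon$ of each other. Replacing $e$ by $-e$ interchanges $K^+$ and $K^-$ together with their blocks. We may therefore assume that $K^-$ has $M$ blocks and $K^+$ has at most $M$.

Let $l_1<\dots<l_M$ be the first indices of the blocks of $K^-$. Then $\|z_{l_p}-z_{l_q}\|\geqslant(|p-q|-1)\varepsilon$, and (3.9) yields

$$|\xi_{jl_p}-\xi_{jl_q}|\geqslant0.4\,(|p-q|-1)\,\varepsilon,\qquad j\in K^+.\tag{3.10}$$

*Step 3. Types.* Call $a,P,(d_j),(v_j)$, together with a choice of $e$ as above, a *configuration*. This notion does not involve $s$. The *type* of a configuration consists of

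- the number $M$, the set $K^+$ and its partition into blocks;
- the values, rounded down to multiples of $\varepsilon$, of $\eta$ and of the coordinates of $a$, of $z_{l_1},\dots,z_{l_M}$, and of $z_j$ for the first index $j$ of each block of $K^+$.

For given $M$ there are at most $k^2$ choices of $K^+$ and at most $k^M$ partitions. There are at most $4M+3$ rounded numbers, each with at most $2/\varepsilon+2\leqslant k$ possible values. Hence there are at most $k^{10M}$ types with a given $M$.

Fix one configuration of each type that occurs, and denote its numbers $\xi_{jl_p}$ by $\tilde\xi_{jp}$. For any configuration of the same type, the quantities $\eta,a,\nu$ in (3.6) differ from those of the fixed one by $O(\varepsilon)$. Both configurations satisfy (3.5). Therefore

$$|\xi_{jl_p}-\tilde\xi_{jp}|\leqslant C_1\varepsilon,\qquad j\in K^+,\quad1\leqslant p\leqslant M,\tag{3.11}$$

with an absolute constant $C_1$.

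*Step 4. Probability.* Fix a type and $j\in K^+$. The $M$ intervals $[\tilde\xi_{jp}-\varepsilon,\tilde\xi_{jp}+\varepsilon]$ lie in $[-7,7]$. By (3.10), no point belongs to more than seven of them. Their union thus has length at least $2M\varepsilon/7$, and it contains $s_j$ with probability at least $M\varepsilon/49$.

By independence, the probability that this happens for no $j\in K^+$ is at most

$$\exp\Big(-\frac{M\varepsilon}{49}\cdot\frac k{200}\Big)\leqslant k^{-20M}.$$

The sum of these probabilities over all types is at most $\sum_{M\geqslant1}k^{-10M}$, which tends to $0$. Outside the corresponding event, (3.11) gives every configuration a pair $j,p$ with $|s_j-\xi_{jl_p}|\leqslant(C_1+1)\varepsilon$. The assertion follows from (3.7). □

**Theorem 3.1.** *There are absolute constants $c>0$ and $N_0$ such that, for all $n\geqslant2$ and $N\geqslant N_0$, some homeomorphism $H$ of $\mathbb R^n$ has the following properties at $x^*=0$:*

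(1) *$H$ is linear on each of at most $N$ convex cones covering $\mathbb R^n$, and it has a representation with $\operatorname{card}\partial_BF(0)\leqslant N$;*

(2) *$\frac19\|x-y\|\leqslant\|H(x)-H(y)\|\leqslant8\|x-y\|$ for all $x,y$, so that $\beta_B\leqslant9$;*

(3) *every representation $R$ of $H$ at $0$ satisfies $\beta(R)\geqslant cN/\log N$.*

Proof. Let $k=\lfloor N/2\rfloor$, and choose $s$ as in Lemma 3.3. The mean of $|s_j|$ is $7/2$, so $\sum|s_j|\geqslant k$ with probability tending to $1$. For large $k$ we can fix an $s$ satisfying both this inequality and the conclusion of Lemma 3.3. Put $H=\widehat H_s$.

Property (2) follows from the bounds on $A_j$, $A_j'$ and their inverses.

For (1), let $Q$ be a regular $2k$-gon whose normal cones are the half-sectors. Take for the components of $F$ the two components of $H_s$, each increased by $th_Q$, the function $th_Q$ itself, and the remaining $n-2$ coordinates. For large $t$ these are max-type by Lemma 1.2. The map $F$ has at most $2k$ linear pieces, and $H$ is a linear function of $F$.

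Finally, Lemmas 3.2 and 3.3 give $1/\beta(R)\leqslant(C\log k+120)/k$ for every $R$. This proves (3). □

**Remark 3.1.** The matrices in Theorem 3.1 are true Jacobians of nearby problems. Let $W\in\mathcal W_R(x^*)$ arise from the indices $j_1,\dots,j_m$, and subtract an arbitrarily small positive constant from every $f_{ij}$ with $j\ne j_i$. The perturbed map still vanishes at $x^*$, is smooth near $x^*$, and has the Jacobian $W$ there. Thus, however the well-conditioned system of Theorem 3.1 is written, an arbitrarily small change of the data produces an ill-conditioned one.

Moreover, suppose that $n\geqslant3$ and that $G$ and the $f_{ij}$ are affine. The matrices used in Lemma 3.1 then belong to $\mathcal W_R(\lambda e_n)$ for all small $\lambda>0$. So they also occur at points other than the solution.

## 4. Piecewise linear equations in the plane

In this section, unit vectors $r_1,\dots,r_N$, $N\geqslant2$, divide the plane into closed sectors $S_1,\dots,S_N$. The map $H\colon\mathbb R^2\to\mathbb R^2$ is continuous and equals $A_jx$ on $S_j$, with $A_j$ nonsingular. We take $x^*=0$ and put

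$$\kappa=\beta_B\max_j\|A_j\|,\qquad\lambda=1+\log\min\{\kappa,N\},\qquad\varepsilon=\frac1{6000N\lambda}.$$

Multiplying $H$ by a constant, we assume in the proofs that $\beta_B=1$. Then $\|w\|\leqslant\|A_j^Tw\|\leqslant\kappa\|w\|$ for all $w$, and $\|H(r_l)\|\geqslant1$.

Given unit vectors $c_0,c_1,c_2$, define the closed symmetric sets

$$Z_j=\{w\mid\|w\|=1,\ |c_i^TA_jw|\leqslant\varepsilon\text{ for some }i\}.$$

For $\|g\|\geqslant1$, the set of unit vectors with $|g^Tw|\leqslant\varepsilon$ has length

$$4\arcsin(\varepsilon/\|g\|)\leqslant2\pi\varepsilon/\|g\|.\tag{4.1}$$

In particular, each $Z_j$ has length at most $6\pi\varepsilon$.

**Lemma 4.1.** *The vectors $c_0,c_1,c_2$ can be chosen at mutual angles $2\pi/3$ so that*

(1) *$r_l\notin Z_j$ whenever $r_l\in S_j$;*

(2) *if an open arc $\Gamma$ of the unit circle contains some $r_l$, then the sets $Z_j$ with $S_j\cap\Gamma\ne\emptyset$ together cover less than one third of the length of $\Gamma$.*

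Proof. Put $\delta_l=\min_i|c_i^TH(r_l)|$. Parametrize the triples by the angle of $c_0$ modulo $\pi/3$, and rescale this parameter circle to length $1$. Since $\sin x\geqslant3x/\pi$ on $[0,\pi/6]$, the number $\delta_l$ is at least the distance from the parameter to a certain point $\alpha_l$ of this circle.

We use the covering argument behind the Hardy–Littlewood maximal inequality. Consider the open arcs that contain more than $8Ns$ of the points $\alpha_l$, counted with multiplicity, where $s$ is the radius of the arc. Disjoint arcs of this kind have total length at most $\frac14$. By Vitali's covering lemma, the union of all such arcs has length at most $\frac34$. Choosing the parameter outside this union, we obtain

$$\operatorname{card}\{l\mid\delta_l\leqslant s\}\leqslant8Ns\qquad\text{for all }s\geqslant0.\tag{4.2}$$

In particular $\delta_l\geqslant1/(8N)>2\varepsilon$, which proves (1).

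Let $\Gamma$ have length $\tau$ and contain one of the vectors $r_1,\dots,r_N$. Every sector $S_j$ meeting $\Gamma$ then has a boundary direction $r_l\in\Gamma$. Let $g=A_j^Tc_i$, so that $|g^Tr_l|\geqslant\delta_l$. If $|g^Tw|\leqslant\varepsilon$ for some $w\in\Gamma$, then

$$\|g\|\tau\geqslant\delta_l-\varepsilon\geqslant\delta_l/2.$$

Hence $\delta_l\leqslant2\kappa\tau$ and $\|g\|\geqslant\max\{1,\delta_l/(2\tau)\}$. Each $r_l$ bounds two sectors, and there are three vectors $c_i$. By (4.1), the covered part of $\Gamma$ has length at most $24\pi\varepsilon\tau\,\Sigma$, where

$$\Sigma=\sum_{l:\ \delta_l\leqslant2\kappa\tau}\frac1{\max\{2\tau,\delta_l\}}.$$

By (4.2), the $p$-th smallest $\delta_l$ is at least $p/(8N)$, so $\Sigma\leqslant8N(1+\log N)$. Again by (4.2), the terms with $\delta_l\leqslant2\tau$ contribute at most $8N$. Each range $2^p\tau<\delta_l\leqslant2^{p+1}\tau$ with $1\leqslant p\leqslant\lceil\log_2\kappa\rceil$ contributes at most $16N$. So also $\Sigma\leqslant24N(1+\log\kappa)$.

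Thus $\Sigma\leqslant24N\lambda$, and the covered length is at most $576\pi\tau/6000<\tau/3$. □

Fix such $c_0,c_1,c_2$. For a vertex $q$ of a polygon with interior points, let $\Gamma_q$ be the open arc of unit vectors interior to its normal cone. Call the polygon *admissible* if, for all distinct vertices $q,q'$, the unit normals of $q'-q$ lie in no $Z_j$ with $S_j\cap\Gamma_q\ne\emptyset$.

**Lemma 4.2.** *There is an admissible polygon $Q$ having every $r_l$ as an outer edge normal.*

Proof. The union of all $Z_j$ has length at most $6\pi N\varepsilon<2\pi/3$. So the three edge normals of a suitably rotated equilateral triangle avoid it, and this triangle is admissible.

Suppose that a polygon is admissible, and that $w\in\Gamma_q$ lies in no $Z_j$ with $S_j\cap\Gamma_q\ne\emptyset$. Cut off the vertex $q$ by a line with outer normal $w$. This replaces $\Gamma_q$ by the two components of $\Gamma_q\setminus\{w\}$. If the cut is close enough to $q$, the new polygon is admissible. Indeed, the segment between the two new vertices has the normal $w$. Every other pair of vertices has a direction arbitrarily close to that of the corresponding old pair, and the $Z_j$ are closed.

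As long as an arc $\Gamma_q$ contains at least two of the $r_l$, make such a cut with $w$ in its middle third. This is possible by Lemma 4.1 (2). Each cut produces arcs at most two thirds as long as the old one, so the process terminates.

An arc containing exactly one $r_l$ meets only the two sectors bounded by $r_l$. By Lemma 4.1 (1), we may cut it with $w=r_l$. After these cuts every $r_l$ is an outer edge normal. □

**Theorem 4.1.** *Every map $H$ as in this section has a representation $R$ at $0$ as a linear combination of three maxima of linear functions such that*

$$\beta(R)\leqslant6000\,N\big(1+\log\min\{\kappa,N\}\big)\,\beta_B.$$

Proof. Put $b_i=c_i^\perp$ and $a_i=\frac23b_i$, so that (2.2) holds. Let $Q$ be as in Lemma 4.2. On the normal cone of each vertex $q$, the map $H$ is linear, with a matrix that we denote by $A_q$. By Lemma 1.2, for large $t$,

$$u_i(x):=b_i^TH(x)+th_Q(x)=\max_q\,(A_q^Tb_i+tq)^Tx,\qquad H=\sum_{i=0}^2a_iu_i.$$

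The Newton matrices at $0$ are

$$W_t=\sum_{i=0}^2a_i(A_{q_i}^Tb_i+tq_i)^T,$$

where $q_0,q_1,q_2$ are vertices of $Q$. There are three cases.

If the three vertices coincide, then $W_t=A_{q_0}$ and $\|W_t^{-1}\|\leqslant1$.

If they are distinct, they are not collinear. Then $\sum a_iq_i^T=a_1(q_1-q_0)^T+a_2(q_2-q_0)^T$ is nonsingular, and $\|W_t^{-1}\|\to0$ as $t\to\infty$.

In the remaining case, $q_i=q'$ for one index $i$, and the other two vertices equal some $q\ne q'$. By (2.2),

$$W_t=A_q+a_i\nu_t^T,\qquad\nu_t=t(q'-q)+(A_{q'}-A_q)^Tb_i.$$

For $2\times2$ matrices one has $\|W^{-1}\|=\|W\|/|\det W|$ and $\det(A+a\nu^T)=\det A+(a^\perp)^TA\nu^\perp$. Let $w$ be a unit normal of $q'-q$. Admissibility gives

$$\lim_{t\to\infty}\|W_t^{-1}\|=\frac1{|c_i^TA_qw|}<\frac1\varepsilon.$$

There are finitely many triples of vertices, so $\beta(R)\leqslant1/\varepsilon$ for large $t$. □

Theorems 3.1 and 4.1 together determine the growth exponent in the plane.

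**Corollary 4.1.** *Let $\Lambda(N)$ be the supremum of $\beta_*/\beta_B$ over the BD-regular piecewise linear maps of the plane with at most $N$ sectors at $x^*=0$. There are absolute constants $c,C>0$ such that, for large $N$,*

$$c\,\frac N{\log N}\leqslant\Lambda(N)\leqslant C\,N\log N.$$

*For maps with $\kappa\leqslant72$, the same lower bound holds and the upper bound improves to $CN$.*

**Remark 4.1.** We have not closed the logarithmic gap in Corollary 4.1. For $n\geqslant3$, and for nonlinear compositions in the plane, Theorems 2.1 and 3.1 place the growth exponent of the worst ratio $\beta_*/\beta_B$ between $1$ and $n+1$. Its exact value in these cases remains open.
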